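# When Is Mirrored Variational Transport a Mirror Descent? Only on Boxes, Balls and Orthocentric Simplices

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirrored Variational Transport (**mirrorVT**) minimizes a functional of a distribution on a constrained domain by moving particles in the dual space of a mirror map. It is modelled on mirror descent, but its velocity is preconditioned by the inverse of the *squared* Hessian. We ask when it is nevertheless a mirror descent, for some other potential and with each particle running on its own clock. We answer this question for the continuous-time dynamics on bounded convex domains of dimension $d\ge3$, and for mirror maps that are real-analytic outside a finite set. The domain must be a rectangular box, a Euclidean ball or an orthocentric simplex, and we list all the mirror maps that occur. Without a change of clock, only boxes remain. Both mirror maps from the original **mirrorVT** experiments are on the list, and we compute their hidden potentials.

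## 1 Introduction

Many learning problems ask for the minimizer of a functional $F(p)$ over distributions $p$ on a convex domain $\mathcal X\subset\mathbb R^d$. Variational Transport [15] represents $p$ by particles and moves them against $\nabla f_t^*$, where $f_t^*$ is the first variation of $F$ at the current distribution. To keep the particles inside $\mathcal X$, Nguyen and Sakurai [16] proposed **mirrorVT**, which takes the gradient step in the coordinates $y=\nabla\varphi(x)$ of a mirror map $\varphi$.

However, this step differs from that of Mirror Descent (**MD**, [3]), which motivated it. **MD** moves $y$ along $-\nabla f$, whereas **mirrorVT** moves $y$ along $-\nabla^2\varphi^{-1}\nabla f$. The extra factor invalidates the usual Bregman arguments for $\varphi$, which give convergence bounds and describe the solution that is selected. It is natural to ask whether another potential $\psi$ takes over this role, and on which domains a mirror map can be designed so that one does.

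Our contributions are the following. 1) For $d\ge 3$ we classify the domains and mirror maps for which **mirrorVT** is a mirror descent up to speed. 2) We solve the underlying overdetermined system by a residue formula, which recovers $\varphi^*$ in the nondegenerate case from finitely many derivatives at one point. 3) We give the hidden potentials for the simplex and the ball of [16], and show that the classification fails for $d=2$.

## 2 Related Works

Gradient dynamics in the dual space of a mirror map also underlie mirrored Langevin dynamics [11] and mirrored Wasserstein gradient flows [17]. The associated metric $(\nabla^2\varphi)^2$ is used in [9]. Mirror descent proper on the Wasserstein space is studied in [5].

Our question is closest to work on reparametrized gradient flows. Gunasekar, Woodworth and Srebro [10] observe that a Riemannian gradient flow is a mirror flow exactly when its metric is a Hessian. Amid and Warmuth [1] and Li et al. [14] give conditions on a parametrization for this to happen. Changes of clock were used by Azulay et al. [2] and are developed in [12, 18]. These works supply differential criteria and examples, and our separable and radial examples are elementary instances of their methods. We determine all global solutions of the criterion when the parametrization is $\nabla\varphi^*$, and hence the possible shapes of the domain. We know of no earlier classification of this kind. For comparison, flat Hessian metrics in general exist in abundance [13].

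The proof borrows three ideas. The eigenspace computations are standard for Codazzi tensors [4, Ch. 16]. The spectral parameter follows the use of Löwner equations by Gibbons and Tsarev [8]. The residue formula is modelled on those for Hurwitz Frobenius manifolds [6]. We derive everything we need from these ideas directly.

## 3 Background: Mirrored Variational Transport and Mirror Flows

### 3.1 Mirror Maps and the Two Dynamics

Let $\mathcal X\subset\mathbb R^d$ be bounded, open and convex. In this paper a *mirror map* is a function $\varphi\in C^2(\mathcal X)$ such that

- $\nabla^2\varphi$ is positive definite and locally Lipschitz,
- $\nabla\varphi(\mathcal X)=\mathbb R^d$, and
- $\varphi$ is real-analytic outside a finite set.

The finite set accommodates the ball map of [16], which is not $C^3$ at the center. The conjugate $\varphi^*$ has the same regularity on $\mathbb R^d$, and $\nabla\varphi^*=(\nabla\varphi)^{-1}$.

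In continuous time, a **mirrorVT** particle obeys [16, Section 4.2]
$$\dot x_t=-\nabla^2\varphi(x_t)^{-2}\,\nabla f_t^*(x_t).\tag{1}$$
For $\psi\in C^2(\mathcal X)$ with $\nabla^2\psi\succ0$, a mirror descent particle obeys
$$\dot x_t=-\nabla^2\psi(x_t)^{-1}\,\nabla f_t^*(x_t).\tag{2}$$
We assume nothing about the analyticity or boundary behavior of $\psi$.

### 3.2 Orthocentric Simplices

We call a finite set of distinct points $v_j$ *orthocentric* if there are real numbers $\tau_j$ with
$$\|v_i-v_j\|^2=\tau_i+\tau_j\qquad(i\ne j).$$
For coefficients with $\sum_j\alpha_j=\sum_j\alpha_j'=0$, polarization then gives
$$\Big\langle\sum_j\alpha_jv_j,\ \sum_j\alpha'_jv_j\Big\rangle=\sum_j\tau_j\alpha_j\alpha_j'.\tag{3}$$

A simplex is orthocentric if its vertex set is. Equivalently, its altitudes meet in one point, the *orthocenter* [7]. The regular simplex and the corner simplex $\mathrm{conv}(0,e_1,\dots,e_d)$ are orthocentric. A generic simplex of dimension $d\ge3$ is not.

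Suppose an orthocentric set of $d+2$ points affinely spans $\mathbb R^d$, and let $\alpha\neq0$ be an affine dependence among them. By (3), $\tau_j\alpha_j$ is independent of $j$. At most one $\tau_j$ is nonpositive, so this common value is nonzero. Hence
$$\sum_j\tau_j^{-1}=0,\qquad\sum_j\tau_j^{-1}v_j=0.\tag{4}$$
Thus exactly one $\tau_j$ is negative, and its point lies in the interior of the simplex spanned by the others. By (3), that point is the orthocenter.

## 4 When mirrorVT Is a Mirror Descent

### 4.1 From Velocities to Hessians

**Definition 1.** A mirror map $\varphi$ is *aligned* if there is a potential $\psi$ such that, for every functional and at every point, the velocity (1) is a positive multiple of the velocity (2).

The multiple is allowed to depend on the functional and the distribution. The next proposition shows that it depends only on position, and records two standard consequences.

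**Proposition 1.** *A mirror map $\varphi$ is aligned with $\psi$ if and only if*
$$\nabla^2\psi=\mu\,(\nabla^2\varphi)^2\tag{5}$$
*for a continuous function $\mu>0$. In this case, let $D_\psi$ be the Bregman divergence of $\psi$. Solutions of (1) have the following properties.*

1. *If $F(p)=\int f\,dp$ with $f$ convex and smooth, then $f(x_t)-f(x)\le D_\psi(x,x_0)\big/\int_0^t\mu(x_s)\,ds$ for all $x\in\mathcal X$.*
2. *If $f_t^*(x)$ depends only on $Lx$ for a linear map $L$, as happens when $F$ depends only on $L\sharp p$, then $x_t$ minimizes $D_\psi(\cdot,x_0)$ on $\{x\in\mathcal X:Lx=Lx_t\}$.*

*Proof.* The functionals $\int\langle g,x\rangle\,dp$ show that every vector is an eigenvector of $\nabla^2\psi\,(\nabla^2\varphi)^{-2}$, with positive eigenvalue. This gives (5), and the converse is immediate.

By (5), $\frac{d}{dt}\nabla\psi(x_t)=-\mu\nabla f_t^*(x_t)$. In the first case, $\frac d{dt}D_\psi(x,x_t)\le\mu\,(f(x)-f(x_t))$. We integrate and use that $f(x_t)$ is nonincreasing. In the second case, $\nabla\psi(x_t)-\nabla\psi(x_0)$ lies in the range of $L^\top$, which is the optimality condition. ∎

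### 4.2 The Classification

**Theorem 2.** *Let $d\ge3$. A mirror map $\varphi$ on $\mathcal X$ is aligned if and only if one of the following holds.*

**(a)** *$\mathcal X$ is a rectangular box, and $\varphi$ is a sum of univariate functions of the coordinates along its edges.*

**(b)** *$\mathcal X$ is a Euclidean ball, and $\varphi$ is a radial function about its center plus a linear function.*

**(c)** *$\mathcal X$ is an orthocentric simplex, and*
$$\varphi^*(y)=\frac1\epsilon\log\sum_jc_j\,e^{\epsilon\langle v_j,y\rangle},\qquad\epsilon>0,\quad c_j\in\mathbb R\setminus\{0\}.\tag{6}$$
*Here $\{v_j\}$ is an orthocentric set consisting of the vertices and possibly one interior point, the orthocenter.*

*The factor $\mu$ is constant exactly in case (a).*

Necessity is proved in Appendices A.1 and A.2, and sufficiency in Appendix A.3. Without the interior point, (6) says that $\epsilon\varphi$ is the negative entropy of the barycentric coordinates, up to an affine term.

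**Corollary 3.** *For $d\geq3$, a bounded convex domain admits an aligned mirror map if and only if it is a rectangular box, a Euclidean ball or an orthocentric simplex. It admits a mirror map for which (1) equals (2) for some $\psi$ if and only if it is a rectangular box.*

In particular, for $d\ge3$ there is no aligned mirror map on a non-spherical ellipsoid, an $\ell_1$-ball, a circular cylinder or a product of two triangles.

## 5 Case Studies

### 5.1 The Simplex

The entropic map of [16] discards one coordinate. Its domain is therefore the corner simplex, with $\tau_0=0$ and $\tau_1=\dots=\tau_d=1$. Write $\pi_0$ for the discarded probability and $\pi_1,\dots,\pi_d$ for the others. Appendix A.3 gives
$$\psi=\pi_0\sum_{j=1}^d\log\frac{\pi_0}{\pi_j},\qquad\mu=\pi_0.$$

If the same entropy is placed on the regular simplex with edge length $\sqrt2$, then $\mu=\prod_j\pi_j^{1/(d+1)}$ and $\psi=-(d+1)\mu$. In both cases the projection in Proposition 1 is taken with respect to a potential other than the entropy. In the first case that potential depends on which coordinate was discarded.

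### 5.2 The Ball

The ball map of [16] is $\varphi(x)=-\log(1-\|x\|)-\|x\|$. With $y=\nabla\varphi(x)=x/(1-\|x\|)$, we obtain
$$\nabla\psi(x)=e^{\|y\|}\,y,\qquad\mu=\frac{e^{\|y\|}}{1+\|y\|}.$$

### 5.3 Why the Plane Is Excluded

Let $m_1,m_2\in\mathbb R^2$ be independent unit vectors, let $c_1,c_2>0$, and let $g''(s)=e^{-s^2}$. Set $\varphi^*(y)=\sum_ic_i\,g(\langle m_i,y\rangle)$. Up to translation, every parallelogram arises as the corresponding domain. The adjugate of $A=\nabla^2\varphi^*$ satisfies
$$e^{\|y\|^2}\operatorname{adj}A=\sum_ic_i\,e^{\langle m_i^\perp,y\rangle^2}\,m_i^\perp m_i^{\perp\top}.$$
The right side is the Hessian of a function $\tilde u$. Thus $\nabla\psi=\nabla\tilde u\circ\nabla\varphi$ solves (5) with $\mu=e^{\|y\|^2}\det A$. Every parallelogram therefore has an aligned mirror map.

## 6 Conclusions And Future Works

We have determined when **mirrorVT** is a mirror descent up to speed in dimension at least three. The list is short, and it contains both examples on which the algorithm was first tested.

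Two questions remain open. The first is to classify the planar domains. The second is whether Corollary 3 holds for mirror maps that are only smooth. The list of *maps* in Theorem 2 does need analyticity, since a separable $\varphi^*$ that equals $\|y\|^2/2$ on an open set can be perturbed radially inside that set and remain aligned.

## A Appendices

### A.1 The Structure Equations

Assume (5) and $d\ge3$. Put $u=\varphi^*$ and $A=\nabla^2u$, and regard all quantities as functions of $y$. The gradient $\nabla u$ is bounded.

We compute outside the finite singular set. Removing this set leaves every affine subspace of dimension at least two connected. An analytic identity for $u$ therefore extends from a relatively open subset to the whole subspace, including the singular points by continuity. We call this *continuation*.

The Jacobian of $\nabla\psi\circ\nabla u$ is $B=\mu A^{-1}$, so $\partial_kB_{ij}=\partial_jB_{ik}$ in the sense of distributions. Contracting with $A_{ij}$ expresses $(d-1)\nabla\mu$ as $\mu$ times an analytic field built from $u$. Hence $\mu$ is analytic, and $\beta=\nabla\log\mu$ is determined by $u$.

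Write $T_X=\partial_XA$, $T_{ijk}=\partial_i\partial_j\partial_ku$ and $b=\nabla\beta$. At a given point, choose an orthonormal eigenbasis of $A$, with eigenvalues $a_i$, and put $h_i=1/a_i$. The symmetry of $\partial B$ reads
$$(h_j-h_k)T_{ijk}=\delta_{ij}\beta_k-\delta_{ik}\beta_j,\qquad\text{that is,}\qquad A^{-1}T_X-T_XA^{-1}=X\beta^\top-\beta X^\top.\tag{7}$$

Work on a small ball $O$ on which the eigenvalue multiplicities are constant. For an eigenvalue $\lambda$ with projector $P$, we have $PT_XP=(\partial_X\lambda)P$. The only possibly nonzero entries of $\partial_XP$ are $(T_X)_{jk}/(a_j-a_k)$, with $a_j=\lambda\ne a_k$, and their transposes. We will use three facts.

- **(T1)** If $a_k$ is a multiple eigenvalue, then $\beta_k=0$.
- **(T2)** If $a_j\ne a_k$, then $T_{jjk}=\beta_k/(h_j-h_k)$, and $T_{ijk}=0$ for $i\notin\{j,k\}$.
- **(T3)** If $a_i=a_j=a_k$ is a multiple eigenvalue, then $T_{ijk}=0$.

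The first two follow from (7). The third holds because the tensor $T_{ijk}=\delta_{ij}\partial_k\lambda$ is symmetric on an eigenspace of dimension at least two.

**Lemma 4.** *Suppose $A$ has at least three distinct eigenvalues on $O$, and put $M=T_{A^{-1}\beta}$. There are a constant $\epsilon$ and functions $\sigma,\gamma$ on $O$ such that*
$$b=-\epsilon A-\sigma A^{-1},\qquad\beta\beta^\top-M=\gamma I+\epsilon A-\sigma A^{-1},\tag{8}$$
$$\nabla\sigma=\sigma\beta,\qquad\nabla\gamma=-2\sigma A^{-1}\beta.\tag{9}$$

*Proof.* Differentiate the matrix form of (7), with $X=e_j$, in the direction $e_i$, and antisymmetrize in $i,j$. The fourth derivatives cancel, leaving
$$\delta_{ik}b_{jl}+\delta_{jl}b_{ik}-\delta_{jk}b_{il}-\delta_{il}b_{jk}=(h_k+h_l)N_{ijkl},\tag{10}$$
where $N_{ijkl}=\sum_mh_m(T_{ikm}T_{jlm}-T_{jkm}T_{ilm})=N_{klij}$.

For distinct $i,j,l$, this gives $b_{jl}=(h_i+h_l)N_{ijil}=(h_i+h_j)N_{ijil}$. So $b_{jl}=0$ whenever $h_j\ne h_l$, and we may choose the basis to diagonalize $b$ as well.

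By (T1)–(T3), $M_{ij}=h_i\beta_iT_{iij}+h_j\beta_jT_{ijj}=\beta_i\beta_j$ for $i\ne j$. Thus $\beta\beta^\top-M$ is diagonal. Call its entries $\theta_i$.

Fix $i,j$ with $\Delta=h_j-h_i\ne0$. Then $T_{ijj}=\beta_i/\Delta$ and $T_{iij}=-\beta_j/\Delta$. For $m\neq i,j$, (T1) and (T2) give $\Delta\,T_{iim}T_{jjm}=\beta_m(T_{iim}-T_{jjm})$. Therefore
$$\Delta N_{ijij}-(M_{ii}-M_{jj})=\frac{h_i\beta_i^2+h_j\beta_j^2-h_i\beta_j^2-h_j\beta_i^2}{\Delta}=\beta_j^2-\beta_i^2,$$
so $\Delta N_{ijij}=\theta_j-\theta_i$. Now (10) gives $(b_{ii}+b_{jj})(h_i-h_j)=(h_i+h_j)(\theta_i-\theta_j)$. With $\chi_i=\theta_i+b_{ii}$, this becomes
$$2(h_ib_{ii}-h_jb_{jj})=(h_i+h_j)(\chi_i-\chi_j).\tag{11}$$

Sum (11) cyclically over three indices with distinct eigenvalues. The result says that the three points $(h_i,\chi_i)$ span a triangle of zero area. Hence all these points lie on one line, $\chi=\gamma-2\sigma h$. By (11), $h_ib_{ii}+\sigma h_i^2$ is then independent of $i$, and we call it $-\epsilon$. This proves (8). The coefficients are smooth because $A$ and $A^{-1}$ are linearly independent.

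Each of $b$, $A$ and $B$ has a totally symmetric derivative. Applying this to $b=-\epsilon A-(\sigma/\mu)B$ gives
$$a_i\,\partial_k\epsilon+\mu h_i\,\partial_k(\sigma/\mu)=0\qquad(i\ne k).$$
For each $k$, the $a_i$ with $i\neq k$ take at least two values. So $\epsilon$ and $\sigma/\mu$ are constant, and $\nabla\sigma=\sigma\beta$.

Finally, (8) shows that the Jacobian of $B\beta$ is
$$B(\beta\beta^\top-M+b)=\gamma B-2(\sigma/\mu)B^2.$$
For $i\ne k$, (7) gives
$$\partial_k(B^2)_{ii}-\partial_i(B^2)_{ik}=\mu(h_i-h_k)\,\partial_iB_{ik}=-\mu^2h_ih_k\beta_k.$$
Equality of the mixed partial derivatives of $B\beta$ now yields $\partial_k\gamma=-2\sigma h_k\beta_k$. ∎

Next we introduce a complex parameter $a$, and define
$$R=(A-aI)^{-1},\qquad\rho=R\beta,\qquad\xi=A\rho=\beta+a\rho,$$
$$\Theta=\epsilon a+\gamma-\sigma/a+a\langle\beta,\rho\rangle.$$
Write $\xi_X=\langle\xi,X\rangle$ and $\mathcal D_X=\partial_X+a\,\xi_X\,\partial_a$.

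**Lemma 5.** *Under the hypothesis of Lemma 4,*
$$\mathcal D_X\xi=a\Theta\,AR^2X-\epsilon AX,\qquad\mathcal D_X\Theta=a\Theta\,\partial_a\xi_X.\tag{12}$$

*Proof.* Apply (7) to the vector $a\rho$, and use $aA^{-1}\rho=\rho-A^{-1}\beta$ and $T_XA^{-1}\beta=MX$. By (8),
$$(I-aA^{-1})T_X\rho=\xi_X\beta-\big(\gamma+a\langle\beta,\rho\rangle+\epsilon A-\sigma A^{-1}\big)X.$$
Multiplying by $AR$ gives
$$T_X\rho=\xi_X\xi-(\Theta AR+\epsilon A+\sigma/a)X.$$
Substituting this and (8) into $\mathcal D_X\xi=ARbX-aRT_X\rho+a\xi_XR\xi$ gives the first identity.

Since $\Theta=\epsilon a+\gamma-\sigma/a+\langle\beta,\xi-\beta\rangle$, the quantity $\mathcal D_X\Theta$ is, by (9), the inner product of $X$ with
$$\epsilon a\xi-2\sigma A^{-1}\beta+\sigma\rho-(\epsilon A+\sigma A^{-1})(\xi-2\beta)+a\Theta AR^2\beta-\epsilon A\beta.$$
The $\epsilon$-terms cancel because $(A-aI)\xi=A\beta$. The $\sigma$-terms cancel because $A^{-1}\xi=\rho$. What remains is $a\Theta\,\partial_a\xi$. ∎

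### A.2 Proof of Theorem 2: Necessity

**Case 1: $\beta\equiv0$.** By (7), the spectral projectors are constant on $O$. So $A$ is diagonal in a fixed orthonormal basis on $O$, and everywhere by continuation. Thus $u$ is separable, which gives (a).

In the remaining cases, we choose $O$ so that $\beta\ne0$ on it, and so that each spectral projection of $\beta$ vanishes either identically or nowhere on it. By (T1), $A$ has at least two distinct eigenvalues.

**Case 2: two distinct eigenvalues.** By (T1) and $d\geq3$,
$$A=\lambda I+(\lambda'-\lambda)nn^\top,\qquad n=\beta/\|\beta\|.$$
Put $Q=I-nn^\top$. Facts (T2) and (T3) give
$$\nabla n=\kappa Q,\qquad\nabla\lambda=\kappa(\lambda'-\lambda)n,\qquad\kappa=\frac{\|\beta\|\lambda\lambda'}{(\lambda'-\lambda)^2}>0.$$
Equality of the mixed partial derivatives of $n$ says that $\langle\nabla\kappa+\kappa^2n,X\rangle\,QY$ is symmetric in $X,Y$. Since $Q$ has rank at least two, $\nabla\kappa=-\kappa^2n$.

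Direct differentiation now shows that $y_c=y-n/\kappa$ and $x_c=\nabla u-\lambda(y-y_c)$ are constant on $O$. By continuation, $\nabla u-x_c$ is parallel to $y-y_c$ everywhere. So $u-\langle x_c,\cdot\rangle$ is radial about $y_c$, which gives (b).

**Case 3: at least three distinct eigenvalues, and some eigenspace $E$ is orthogonal to $\beta$.** We show that this is impossible.

Let $\lambda$ be the eigenvalue of $E$. Both $\xi$ and $\Theta$ are analytic in $(y,a)$ across $a=\lambda(y)$. Taking $X\in E$ in the first identity of (12) shows that $\Theta$ vanishes to order at least two at $a=\lambda$.

For $X\perp E$, (7) shows that the projector onto $E$ has zero derivative in the direction $X$, and that $\partial_X\lambda=\lambda\,\xi_X|_{a=\lambda}$. Fix $y_0\in O$ and let $\Pi=y_0+E(y_0)^\perp$, so that $\dim\Pi\ge2$. The space $E$ is constant along curves tangent to $E^\perp$, and hence on $\Pi$ near $y_0$. There, differentiating a function evaluated at $a=\lambda(y)$ amounts to applying $\mathcal D_X$.

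The vectors $\xi^0=\xi|_{a=\lambda}$ and $\zeta=(a\partial_a\xi)|_{a=\lambda}$ are nonzero and tangent to $\Pi$. Use the first identity of (12), its derivative in $a$, and the double zero of $\Theta$. For $X$ tangent to $\Pi$, we obtain
$$\partial_X\log\lambda=\langle\xi^0,X\rangle,\qquad\partial_X\xi^0=-\epsilon AX,\qquad\partial_X\zeta=-\langle\zeta,X\rangle\zeta.$$

The first two equations show that $\ell=\log\lambda+\epsilon u$ is affine on $\Pi$ near $y_0$. The third shows that $\zeta=n/r$, where $n$ is a constant unit vector and $r$ is affine, with $\nabla r=n$ and $r(y_0)>0$. Also $(A-\lambda I)\zeta=\lambda\xi^0$, which says that $An=\nabla(r\lambda)$ along $\Pi$. Hence, for a constant $c$,
$$\partial_nu-c=r\,e^{\ell-\epsilon u}.\tag{13}$$
By continuation, (13) holds on all of $\Pi$.

On the ray $y_0+tn$, $t\geq0$, the left side of (13) is positive, increasing and bounded. Thus $\epsilon u-\ell=\log t+O(1)$ as $t\to\infty$. No convex function grows in this way, so $\epsilon<0$.

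Now take a line in $\Pi$ through $y_0$ perpendicular to $n$. On it, $r$ is a positive constant. By (13), the strictly convex function $\ell-\epsilon u$ is bounded above on the whole line, which is a contradiction.

**Case 4: no eigenspace is orthogonal to $\beta$.** By (T1), all $d$ eigenvalues are simple, so Lemma 5 applies.

*Step 1: a residue formula.* The function $\Theta$ has a pole at each eigenvalue. After shrinking $O$, fix a union $\mathcal C$ of small positively oriented circles, one around each eigenvalue, such that $1/\Theta$ is holomorphic on the closed discs. For $y,z\in O$, put
$$W=\frac{e^{\langle\xi(y,a),\,z-y\rangle}}{\Theta(y,a)},\qquad J=\frac1{2\pi i}\oint_{\mathcal C}W\,da.$$
With derivatives taken in $y$, (12) gives
$$\partial_XW+\partial_a(a\xi_XW)=e^{\langle\xi,z-y\rangle}\langle aAR^2X,z-y\rangle-\epsilon\langle AX,z-y\rangle W.$$
The first term on the right is holomorphic away from the eigenvalues. At infinity it equals $\langle AX,z-y\rangle/a+O(a^{-2})$. Integrating over $\mathcal C$ therefore gives
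$$\partial_XJ=(1-\epsilon J)\langle AX,z-y\rangle=-(1-\epsilon J)\,\partial_XD_u(z,y),$$
where $D_u(z,y)=u(z)-u(y)-\langle\nabla u(y),z-y\rangle$. Both $J$ and $D_u$ vanish at $y=z$. Solving this equation and applying the residue theorem, we obtain
$$\frac{e^{\epsilon D_u(z,y)}-1}{\epsilon}=-J=\operatorname*{Res}_{a=\infty}W+\sum_{p:\ \Theta(y,p)=0}\operatorname*{Res}_{a=p}W.\tag{14}$$
When $\epsilon=0$, the left side means $D_u(z,y)$.

Fix $y$. The map $\xi$ is holomorphic at infinity and at every zero $p$, so the right side of (14) is an exponential polynomial in $z$. By continuation, (14) holds for all $z\in\mathbb R^d$.

*Step 2: $\epsilon>0$.* An exponential polynomial on $\mathbb R$ with finite limits at both ends is constant, because a bounded one is a trigonometric sum. If $\epsilon=0$, this contradicts the fact that the derivative of $u$ along a line is bounded and strictly increasing. If $\epsilon<0$, it contradicts the fact that $e^{\epsilon D_u}$ is positive and tends to zero at both ends of a line through $y$.

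So $\epsilon>0$, and the residue at infinity is $-1/\epsilon$. Let $p_j$ be the distinct zeros of $\Theta(y,\cdot)$. Then
$$Z(z):=e^{\epsilon u(z)}=\sum_jq_j(z)\,e^{\epsilon\langle v_j,z\rangle},\qquad v_j=\nabla u(y)+\xi(y,p_j)/\epsilon.\tag{15}$$
Since $\partial_a\xi\ne0$, the polynomial $q_j$ has degree one less than the multiplicity of $p_j$. These multiplicities sum to at most $d+2$, the degree of $a\Theta\det(A-aI)$. Since $\xi_1=\beta_1a_1/(a_1-a)$, the $v_j$ are distinct, and $v_j$ is real exactly when $p_j$ is.

*Step 3: the zeros are real and simple.* Let $K=\mathrm{conv}\{\operatorname{Re}v_j\}$. Comparing the growth of (15) with $u(z)\ge\langle x,z\rangle-\varphi(x)$ gives $\mathcal X\subset K$. So $K$ has at least $d+1$ vertices.

Suppose the zeros are not all real and simple. By counting, there is exactly one real double zero or one simple conjugate pair, and it alone accounts for a vertex $v$ of $K$. Choose a generic direction $n$ exposing $v$. As $t\to\infty$, the function $e^{-\epsilon t\langle v,n\rangle}Z(tn)$ differs by $o(1)$ from a nonconstant affine function or from a nonzero sinusoid. Both are impossible for a positive function whose logarithm is convex.

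Hence (15) has the form (6). In a direction exposing a vertex of $K$, the gradient $\nabla u$ tends to that vertex. Therefore $\overline{\mathcal X}=K$.

*Step 4: the points are orthocentric.* Put
$$S(a)=\sum_k\frac{\beta_k^2a_k^2}{a_k-a}=\langle\beta,A\beta\rangle+\sigma+(\|\beta\|^2-\gamma)a-\epsilon a^2+a\Theta.$$
For $i\ne j$,
$$\langle\xi(p_i),\xi(p_j)\rangle=\frac{S(p_i)-S(p_j)}{p_i-p_j}=\|\beta\|^2-\gamma-\epsilon(p_i+p_j).$$
Thus $\|v_i-v_j\|^2$ has the form $\tau_i+\tau_j$. There are $d+1$ or $d+2$ points, and Section 3.2 gives (c). ∎

### A.3 Proof of Theorem 2: Details of the Mirror Maps

**Boxes.** If $\varphi=\sum_i\varphi_i(x_i)$, take $\psi=\sum_i\psi_i(x_i)$ with $\psi_i''=(\varphi_i'')^2$. Then $\mu=1$. Since $\beta$ is determined by $u$, this and Case 1 prove the last sentence of the theorem.

**Balls.** We may take $\varphi(x)=\phi(r)$ with $r=\|x\|$. Put $k=r\phi''/\phi'$. The Hessian is locally Lipschitz, so $k=1+O(r)$. Define
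$$\mu=\exp\int_0^r\frac{(k(s)-1)^2}{s}\,ds,\qquad\nabla\psi=\mu\,(\phi'/r)^2\,x.$$
The tangential eigenvalue of $\nabla^2\psi$ is $\mu(\phi'/r)^2$, and the radial one is $(\mu\phi'^2/r)'=\mu(\phi'')^2$. This is (5), and it extends continuously to the center.

**Simplices.** Multiplying $\varphi$ by a constant, we may take $\epsilon=1$. Put $Z=e^u$ and $\pi_j=c_je^{\langle v_j,y\rangle}/Z$. Then $x=\sum_j\pi_jv_j$ and $Ag=\sum_j\pi_j\langle v_j-x,g\rangle v_j$. By (3),
$$A\sum_j\alpha_jv_j=\sum_j\alpha_j\tau_j\pi_j(v_j-x)\qquad\text{whenever }\sum_j\alpha_j=0.\tag{16}$$

*Vertices only.* The $\pi_j$ are the barycentric coordinates of $x$. Consider (1) with a constant gradient $g$, so that $\dot y=-Ag$. Put $g_j=\langle v_j-x,g\rangle$, which satisfies $\sum_j\pi_jg_j=0$. By (16),
$$\tfrac d{dt}\log\pi_j=-\tau_j\pi_jg_j+\omega,$$
with $\omega$ independent of $j$.

If all $\tau_j\ne0$, then $m=\sum_j\tau_j^{-1}$ is nonzero. Otherwise (3) would make $(\tau_j^{-1})$ an affine dependence. In this case take
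$$\mu=\prod_j\pi_j^{1/(m\tau_j)},\qquad\psi=-m\mu.$$
If $\tau_0=0$, take
$$\mu=\pi_0,\qquad\psi=\pi_0\sum_{j\ge1}\tau_j^{-1}\log(\pi_0/\pi_j).$$
In both cases $\frac d{dt}\log\mu=\omega$, and substitution gives $\frac d{dt}\,\partial\psi/\partial\pi_j=-\mu g_j$ for every $j$. Thus $\frac d{dt}\nabla\psi=-\mu g$. Since $g$ is arbitrary, $\nabla^2\psi\,A^2=\mu I$, which is (5).

*Vertices and orthocenter.* Let $\tilde Z=\sum_je^{-\langle v_j,y\rangle}/(\tau_j^2c_j)$. Where $\tilde Z\ne0$, put
$$\tilde u=\log|\tilde Z|,\qquad\tilde\pi_j=\frac1{\tau_j^2\pi_jZ\tilde Z},\qquad\tilde x=\sum_j\tilde\pi_jv_j.$$
Then $\nabla^2\tilde u\,g=\sum_j\tilde\pi_j\langle v_j-\tilde x,g\rangle v_j$. By (16) and (4),
$$Z\tilde Z\,A\,\nabla^2\tilde u\,g=\sum_j\tau_j^{-1}\langle v_j-\tilde x,g\rangle(v_j-x)=\sum_j\tau_j^{-1}\langle v_j,g\rangle v_j=g.$$
For the last equality, write $g=\sum_j\alpha_jv_j$ with $\sum_j\alpha_j=0$. By (3), $\langle v_j,g\rangle-\tau_j\alpha_j$ is independent of $j$, and (4) applies.

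Hence $A^{-1}/(Z\tilde Z)$ is a Hessian wherever $\tilde Z\neq0$. The contraction used in Appendix A.1 shows that $\nabla\log|Z\tilde Z|$ agrees there with a field that is smooth on all of $\mathbb R^d$. So $\tilde Z$ has no zeros.

With the appropriate sign, the map $\pm\nabla\tilde u\circ\nabla\varphi$ has the symmetric Jacobian $|Z\tilde Z|^{-1}(\nabla^2\varphi)^2$. It is therefore the gradient of a potential $\psi$ satisfying (5). ∎
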